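# Penalty linesearch for the Levenberg–Marquardt method: attraction to nondegenerate maximizers and stalling near 2-regular critical multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov, Solodov and Uskov globalized the Levenberg–Marquardt method for the Lagrange system by linesearch for a smooth exact penalty function, in order to favor minimizers. The penalty parameters are raised whenever the slope along the direction $d$ exceeds $-\rho\|d\|^\tau$. We ask what this linesearch actually distinguishes near a solution. Let the regularization parameter be the squared residual, let $\tau\ge2$, and let the Armijo constant be below $1/2$. Near any solution satisfying a Lipschitzian error bound, maximizers included, the iterates converge and the penalty parameters stay bounded. For $\tau<3$, the iterates are exactly those of the unit-step method. Near a 2-regular critical multiplier, the outcome depends on the sign of a cubic form. For $\tau>3$, $\rho\le1$ and generic initial penalty parameters, almost all directions of nearby starting points split into two opposite cones. Convergence is linear from one and sublinear from the other, although the unit-step method is linear from both. On an open subcone we bound the iteration count from below for every $\tau\ge2$. One extra term in the descent test restores linear convergence on both cones.

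**Keywords** Levenberg–Marquardt method · penalty function · critical Lagrange multiplier · 2-regularity · unit stepsize · sublinear convergence

**Mathematics Subject Classification** 65K05 · 90C30

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ be four times continuously differentiable, and consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0. \tag{1}$$

Write $z=(x,\lambda)$ and $L(z)=f(x)+\langle\lambda,h(x)\rangle$. Stationary points of (1), paired with their multipliers, are the zeros of $\Phi=L'$. We call these zeros *solutions*. The $\lambda$-block of a vector carries the subscript 1 and its $x$-block the subscript 2, so that $\Phi_1=h$ and $\Phi_2=\partial L/\partial x$.

The Jacobian $J=\Phi'(z)$ is symmetric. The Levenberg–Marquardt direction at $z$ is

$$d=-(J^2+\sigma I)^{-1}J\Phi,\qquad \sigma=\min\{\bar\sigma,\|\Phi\|^q\}, \tag{2}$$

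the minimizer of $\|\Phi+Jd\|^2+\sigma\|d\|^2$. The *unit-step method* is the iteration $z\mapsto z+d$. Its primal iterates do not change when $f$ and $\lambda^0$ both change sign, so it treats minimizers and maximizers alike. For this reason, Izmailov, Solodov and Uskov [10] combined (2) with linesearch for the function of Di Pillo and Grippo [2],

$$\varphi_c(z)=L(z)+\frac{c_1}2\|\Phi_1(z)\|^2+\frac{c_2}2\|\Phi_2(z)\|^2. \tag{3}$$

When necessary, they increase $c_1$ or $c_2$ so that $\langle\varphi_c'(z),d\rangle\le-\rho\|d\|^\tau$.

They prove quadratic convergence under the second-order sufficient condition, with $c_1$ initially large and with both parameters assumed to be eventually constant. Their analysis leaves open whether both parameters can diverge near a noncritical multiplier. It does not address maximizers or critical multipliers. The function (3) separates minimizers from other stationary points when $c_2$ is small [1, Section 4.3], but the algorithm is free to increase $c_2$. This suggests the question studied here: *near which solutions does the penalty linesearch change the behavior of the method, and how?*

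There are two answers. Near a solution satisfying the error bound (4) below, the parameters stay bounded if $q\in[1,2]$ and $\tau\ge2$. If also $\tau<2+q/2$, the linesearch changes nothing, whatever the type of the stationary point (Theorem 2). This range includes the values $q=2$, $\tau=2.1$ used in [10].

Near a 2-regular critical multiplier, with $q=2$, the linesearch can matter a great deal, but its effect is to slow the method down (Theorem 3). For $\tau>3$ and generic initial parameters, it turns linear convergence into sublinear convergence for half of all starting directions. For $\tau<3$ the stall is finite. On an open cone of directions it still lasts at least of order $\rho^{-1/(4-\tau)}$ iterations as $\rho\to0$. Both effects occur at global minimizers.

Attraction of unit-step methods to singular solutions, with ratio $1/2$, is known. See Griewank [6] for Newton's method, and Izmailov, Kurennoy and Solodov [8] for a class including the Levenberg–Marquardt method. The splitting along the null space in Section 5 comes from this work, and the separate treatment of the first step follows [6].

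The closest results on linesearch give conditions for ultimate acceptance of the unit step near critical solutions. They use the residual [4, 5] or a nonsmooth penalty function [7] as the merit function. We know of no earlier analysis of this kind for (3), or of the stall caused by the parameter update. Our remedy is a relative margin in the descent test, a device familiar from sequential quadratic programming [11, Section 18.3].

Section 2 states the algorithm, and Section 3 gives a global convergence result needed later. Sections 4 and 5 treat the two kinds of solutions. Section 6 contains examples.

We end with some terminology. Let $\bar z=(\bar x,\bar\lambda)$ be a solution and $H=\frac{\partial^2L}{\partial x^2}(\bar z)$. The multiplier $\bar\lambda$ is *critical* if $H\xi\in\operatorname{im}h'(\bar x)^{\mathrm T}$ for some nonzero $\xi\in\ker h'(\bar x)$. If it is noncritical, then all nearby solutions have primal part $\bar x$, and

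$$\operatorname{dist}(z,\Phi^{-1}(0))=O(\|\Phi(z)\|)\quad\text{as } z\to\bar z; \tag{4}$$

see [9, Section 1.3]. The letter $C$ denotes positive constants that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$. Constants, including those in $O(\cdot)$, never depend on the iteration index, the stepsize or the current penalty parameters.

## 2 The algorithm

At a point $z$ with direction (2), put

$$a_i=-\langle\Phi_i,(Jd)_i\rangle,\qquad S=a_1+a_2=\|Jd\|^2+\sigma\|d\|^2.$$

The negative of the slope of $\varphi_c$ along $d$ is

$$\Delta=-\langle\varphi_c'(z),d\rangle=-\langle\Phi,d\rangle+c_1a_1+c_2a_2. \tag{5}$$

**Algorithm 1** Fix $\bar\sigma,q,\rho,\delta,\bar c_1,\bar c_2>0$, $\tau\ge2$, $\kappa\ge0$, $\nu,\theta\in(0,1)$ and $\varepsilon\in(0,1/2)$. Start from $z^0$ with $c_i=\bar c_i$. At $z=z^k$, do the following.

1. If $J\Phi=0$, stop.
2. Compute $d$ from (2), and the margin $m=\rho\|d\|^\tau+\kappa\max\{0,\langle\Phi,d\rangle\}$.
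3. If $\Delta<m$, take $i=1$ when $a_1\ge\nu S$ and $i=2$ otherwise, and increase $c_i$ until $\Delta=m+\delta a_i$.
4. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ with
$$\varphi_c(z+\alpha d)\le\varphi_c(z)-\varepsilon\alpha\Delta. \tag{6}$$
5. Put $z^{k+1}=z^k+\alpha_kd$.

For $\kappa=0$ this is Algorithm 1 of [10], with $\tau$ and $\varepsilon$ in the ranges of the local analysis there. The term with $\kappa$ is our modification. It is active only when $d$ is an ascent direction for $L$.

We write $\hat c=\max\{c_1,c_2\}$. If step 3 increases $c_i$, and $j$ is the other index, then

$$a_i\ge\min\{\nu,1-\nu\}S>0,\qquad c_i^{\rm new}=\delta+\frac{m+\langle\Phi,d\rangle-c_ja_j}{a_i}. \tag{7}$$

Every increase exceeds $\delta$, so bounded parameters are eventually constant. After step 3 we have $\Delta\ge m>0$, and hence step 4 is finite.

## 3 Global convergence of bounded sequences

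When both parameters diverge, [10, Theorem 1] applies only if the whole sequence converges. Boundedness is enough to obtain one stationary accumulation point of the residual.

**Theorem 1** *Every bounded infinite sequence generated by Algorithm 1 has an accumulation point at which $J\Phi=0$.*

*Proof* Otherwise $J\Phi\ne0$ on the closure of the sequence. On this compact set, $d$, $a_i$, $S$ and $m$ are continuous, and $S$ and $m$ are bounded away from zero. Substituting $a_j=S-a_i$ in (7) gives, for some $C>1$,

$$c_i^{\rm new}=\delta+\frac{m+\langle\Phi,d\rangle}{a_i}+\Big(1-\frac S{a_i}\Big)c_j\le C+\Big(1-\frac1C\Big)c_j.$$

Thus $\hat c$ never exceeds $\max\{\bar c_1,\bar c_2,C^2\}$, and the function $\varphi_c$ is eventually fixed. Its gradient is uniformly continuous on bounded sets, and $\Delta\ge m$. Hence the stepsizes are bounded away from zero. By (6), $\varphi_c(z^k)\to-\infty$, which contradicts boundedness. □

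## 4 Solutions satisfying the error bound

We first consider a single step that nearly solves the Newton equation.

**Lemma 1** *Fix $M>0$, $p\in(0,1]$ and a bounded set. Let $z$ be a point of this set with $R=\|\Phi(z)\|>0$ and*

$$\|d\|\le MR,\qquad\|\Phi+Jd\|\le MR^{1+p}. \tag{8}$$

*If $R$ is below a threshold independent of $c_1,c_2$, then $\|d\|\asymp R$, $S\asymp R^2$, $a_i=\|\Phi_i\|^2+O(R^{2+p})$, and the following hold for $\alpha\in[0,1]$:*

*(a) $\|\Phi(z+\alpha d)\|\le(1-\alpha/2)R$;*

*(b) step 3 gives $\hat c^{\rm new}\le\max\{\hat c,C\}$;*

*(c) $\varphi_c(z+\alpha d)-\varphi_c(z)=-(\alpha-\alpha^2/2)\Delta+O(\alpha^2(1+\hat c)R^{2+p})$.*

*Proof* The first three estimates follow from (8). Since $\Phi(z+\alpha d)=(1-\alpha)\Phi+O(\alpha R^{1+p})$, we get (a).

As $\tau\ge2$, we have $m=O(R^2)$. Also $-a_j\le CR^{2+p}$. Therefore (7) gives

$$c_i^{\rm new}\le C+CR^pc_j\le C+c_j/2\le\max\{2C,c_j\},$$

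which proves (b).

By Taylor's formula,

$$L(z+\alpha d)-L(z)=\alpha\langle\Phi,d\rangle+\tfrac12\alpha^2\langle Jd,d\rangle+O(\alpha^3R^3),$$

$$\tfrac12\|\Phi_i(z+\alpha d)\|^2-\tfrac12\|\Phi_i\|^2=-\alpha a_i+\tfrac12\alpha^2\|(Jd)_i\|^2+O(\alpha^2R^3).$$

Up to $O(R^{2+p})$, we have $\langle Jd,d\rangle=-\langle\Phi,d\rangle$ and $\|(Jd)_i\|^2=a_i$. Together with (5), this gives (c). □

By (c), the unit step is accepted whenever

$$(1/2-\varepsilon)\Delta\ge C(1+\hat c)R^{2+p}. \tag{9}$$

We also use [3, Theorem 2.2], which extends [12]: under (4) and for $q\in[1,2]$, the unit-step method started near $\bar z$ converges quadratically to a solution.

**Theorem 2** *Let $q\in[1,2]$, and let $\bar z$ be a solution satisfying (4). Then $\bar z$ has a neighborhood $U$ with the following properties.*

*(i) If some iterate of Algorithm 1 lies in $U$, the algorithm stops at a solution or converges to one, and the penalty parameters change only finitely often. The distance from that iterate to the limit is at most a constant times its residual.*

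*(ii) Suppose also that $\tau<2+q/2$ or $\kappa>0$. Then $\alpha_k=1$ for all large $k$, and convergence is quadratic. If $z^0$ is close enough to $\bar z$, then $\alpha_k=1$ for every $k$.*

*Proof* Let $z$ be near $\bar z$, and let $\hat z$ be a nearest solution. Comparing $d$ with $\hat z-z$ in the least-squares problem and using (4), we get

$$\|\Phi+Jd\|^2+R^q\|d\|^2\le C\|\hat z-z\|^4+R^q\|\hat z-z\|^2\le CR^{2+q}.$$

So (8) holds with $p=q/2$. In particular, near $\bar z$ the equality $J\Phi=0$ implies $\Phi=0$.

By Lemma 1(a),

$$\|z^{k+1}-z^k\|\le M\alpha_kR_k\le2M(R_k-R_{k+1}).$$

Hence a sequence that enters a small enough $U$ stays where these estimates hold, and it converges with the stated bound. The limit is a solution by Theorem 1. The parameters are bounded by Lemma 1(b). This proves (i).

If $\tau<2+p$, then $\Delta\ge\rho(R/C)^\tau$ implies (9) for small $R$, because $\hat c$ is bounded. If $\kappa>0$, the same conclusion follows from

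$$(1+1/\kappa)\Delta\ge\Delta+\langle\Phi,d\rangle=c_1a_1+c_2a_2\ge\min\{\bar c_1,\bar c_2\}R^2-C\hat cR^{2+p}.$$

When $z^0\in U$, the bound on $\hat c$ does not depend on $z^0$. So (9) holds from the start if $z^0$ is close enough to $\bar z$. The rate follows from the cited theorem. □

Part (i) excludes the divergence of both parameters left open in [10, Section 5]. Part (ii) needs neither a second-order sufficient condition nor a large $\bar c_1$. In particular, it applies to every local *maximizer* with a noncritical multiplier.

*Remark 1* This attraction can be global. Let $f$ be quadratic, $h$ affine, $q\in[1,2]$, and let a solution $\bar z$ exist. Each iteration multiplies $z^k-\bar z$ by the nonexpansive matrix $I-\alpha_k(J^2+\sigma I)^{-1}J^2$, so the iterates are bounded. Since $\Phi\in\operatorname{im}J$, the equality $J\Phi=0$ implies $\Phi=0$. Theorems 1 and 2 now give convergence to a solution. If $f$ is strictly concave, the algorithm therefore finds the global maximizer from every starting point.

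## 5 Critical multipliers

In this section $q=2$ and $\rho\in(0,1]$. Constants and thresholds are independent of $\rho$ unless we say otherwise. We shift the solution $\bar z$ to the origin.

Let $J_0=\Phi'(0)$, let $N=\ker J_0$, and let $\Pi$ be the orthogonal projector onto $N$. By symmetry, $\operatorname{im}J_0=N^\perp$. Write $\Phi''$ for $\Phi''(0)$. For $y\in\mathbb R^{n+l}$, define a symmetric operator $B[y]$ on $N$, and then a cubic form $T$ on $N$, by

$$B[y]v=\Pi\Phi''[y,v],\qquad T(v)=\tfrac16\langle B[v]v,v\rangle=\tfrac16L'''(0)[v,v,v].$$

Call $v\in N\setminus\{0\}$ *regular* if $B[v]$ is nonsingular. This is 2-regularity of $\Phi$ in the direction $v$, the standing assumption of [5, 8]. It forces $\bar\lambda$ to be critical. Indeed, otherwise $N$ consists of purely dual vectors, and $B[v]=0$ for $v\in N$ because $L$ is affine in $\lambda$.

Split $z=u+w$ with $u\in N$ and $w\in N^\perp$. For $u\ne0$, put

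$$t=\|u\|,\qquad v=u/t,\qquad\omega=\|w\|/t^2.$$

We use the scaled quantities

$$F=\Phi(z)/t^2,\qquad b=\tfrac12\Phi''[v,v],\qquad D=\Delta/t^3,\qquad\mu=m/t^3,\qquad\gamma=t\hat c,$$

and the weighted product $\langle F,b\rangle_c=tc_1\langle F_1,b_1\rangle+tc_2\langle F_2,b_2\rangle$.

Fix a regular unit vector $\bar v$ and a number $K>0$. Constants may depend on both.

**Lemma 2** *Let $t$ and $\|v-\bar v\|$ be small, $\omega\le K+1$, and $\alpha\in(0,1]$. Then $d=-u/2+O(t^2)$, $\|F\|\asymp1$, and*

$$F=b+J_0w/t^2+O(t),\qquad\langle\Phi,d\rangle=-t^3\big(\tfrac32T(v)+O(t)\big),\qquad a_i=t^4\big(\|F_i\|^2+O(t^2)\big), \tag{10}$$

$$D=\langle F,F\rangle_c+\tfrac32T(v)+O((1+\gamma)t). \tag{11}$$

*The point $z_+=z+\alpha d$ satisfies*

$$t_+=t\Big(1-\frac\alpha2+O(\alpha t)\Big),\qquad v_+=v+O(\alpha t),\qquad\frac{w_+}{t_+^2}=\Big(1-\frac{\alpha^2}{(2-\alpha)^2}\Big)\frac w{t^2}+O(\alpha t). \tag{12}$$

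*Inequality (6) is equivalent to $\alpha\Psi(\alpha)\le(1-\varepsilon)D$, where*

$$\Psi(\alpha)=\frac D2-\frac\alpha8T(v)+\frac{1-\alpha}4\langle F,b\rangle_c+\frac{\alpha^2}{32}\langle b,b\rangle_c+O((1+\gamma)t). \tag{13}$$

*Proof* Since $w=O(t^2)$,

$$\Phi=J_0w+\tfrac12\Phi''[u,u]+O(t^3),\qquad J=J_0+\Phi''[u,\cdot]+O(t^2).$$

This gives the formula for $F$, and also $\Phi=J(u/2+w)+O(t^3)$. From $\Pi F=\frac12B[v]v+O(t)$ we get $\|F\|\asymp1$, so $\sigma\asymp t^4$.

With respect to $N\oplus N^\perp$, the off-diagonal blocks of $J$ are $O(t)$. The $N^\perp$-block has a bounded inverse, and its Schur complement is $tB[v]+O(t^2)$. Hence $J^{-1}=O(1/t)$ and $(I-\Pi)J^{-1}=O(1)$.

The matrix $E=\sigma(J^2+\sigma I)^{-1}$ is therefore $O(t^2)$. Since $d=-(I-E)J^{-1}\Phi$ and $\Phi+Jd=E\Phi$, we obtain

$$\Pi d=-u/2+O(t^2),\qquad(I-\Pi)d=-w+O(t^3),\qquad\Phi+Jd=O(t^4).$$

These estimates give the rest of (10), and then (11) follows from (5). They also give (12), because

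$$\frac{1-\alpha}{(1-\alpha/2)^2}=1-\frac{\alpha^2}{(2-\alpha)^2}.$$

Expanding $L$ to third order and using $Jd=-\Phi+O(t^4)$, we find

$$L(z_+)-L(z)=(\alpha-\alpha^2/2)\langle\Phi,d\rangle-\tfrac18\alpha^3t^3T(v)+O(\alpha^2t^4).$$

Moreover, $\Phi(z_+)=\Phi+\alpha Jd+\alpha^2t^2(b/4+O(t))$ and $\|(Jd)_i\|^2=a_i+O(t^6)$. Thus

$$\tfrac12\|\Phi_i(z_+)\|^2-\tfrac12\|\Phi_i\|^2=-\Big(\alpha-\frac{\alpha^2}2\Big)a_i+\alpha^2t^4\Big(\frac{1-\alpha}4\langle F_i,b_i\rangle+\frac{\alpha^2}{32}\|b_i\|^2+O(t)\Big).$$

Adding these with weights $1,c_1,c_2$ gives $\varphi_c(z_+)-\varphi_c(z)=t^3(-\alpha D+\alpha^2\Psi(\alpha))$, which proves the last claim. □

We next follow the algorithm from an iterate, relabeled $z^0$, such that

$$t_0\le r_0,\qquad\|v_0-\bar v\|\le r_0,\qquad\omega_0\le K,\qquad t_0\hat c\le r_0. \tag{14}$$

Here $\hat c$ is the value on entering the iteration. The quantities $D_k$, $\gamma_k$ and $\hat c_k$ are taken after step 3 of iteration $k$.

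**Lemma 3** *If $r_0$ is small, then under (14) Lemma 2 applies at every iterate, $v_k=\bar v+O(r_0)$, $t_k$ decreases to zero, and*

$$\omega_{k+1}\le(1-\alpha_k^2/4)\omega_k+C(t_k-t_{k+1}), \tag{15}$$

$$\mu_k=\rho\big(2^{-\tau}+O(t_k)\big)t_k^{\tau-3}+\kappa\max\{0,-\tfrac32T(v_k)+O(t_k)\}, \tag{16}$$

$$D_k\ge\mu_k,\qquad\gamma_k\le C\big(1+\max_{j\le k}\mu_j\big),\qquad\alpha_k\ge\frac{D_k}{C(1+\gamma_k)}. \tag{17}$$

*If a parameter is increased at iteration $k$, then $D_k\le\mu_k+Ct_k$.*

*Proof* While Lemma 2 applies, (12) gives

$$t_k/3\le t_{k+1}\le(1-\alpha_k/3)t_k.$$

So the errors $O(\alpha_kt_k)$ in (12) are $O(t_k-t_{k+1})$, and their sum is $O(t_0)$. This proves (15). By induction it also keeps all iterates in the region of Lemma 2. This part of the argument is valid for arbitrary stepsizes in $(0,1]$.

Formula (16) follows from Lemma 2. Both bounds on $D_k$ follow from step 3 and $a_i=O(t^4)$.

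Suppose $c_i$ is increased. Then $a_i\asymp t^4$ and $-a_j\le Ct^6$, so (7) gives

$$tc_i^{\rm new}\le C(1+\mu)+Ct^2\,tc_j\le\max\{2C(1+\mu),\,tc_j\}.$$

For a parameter that is not increased, its product with $t$ decreases. This proves the bound on $\gamma_k$.

By (11) and (13), both $D$ and $\Psi$ are at most $C(1+\gamma)$. Backtracking therefore gives the last inequality in (17).

Finally, if $t_k$ stayed away from zero, then so would $\alpha_k$, by (16) and (17). This contradicts $t_{k+1}\le(1-\alpha_k/3)t_k$. □

The source of the stall can now be seen. If $T(v)<0$, moving toward the solution increases $L$ by a quantity of order $t^3$, while the squared residual is only of order $t^4$. Descent then requires $\hat c$ of order at least $1/t$. For $\kappa=0$, step 3 raises a parameter just past the balance point, and the remaining slope permits only a short step.

The next result makes this precise. Let $k(s)$ be the first index with $\|z^k\|\le s$.

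**Proposition 1** *Let $T(\bar v)\ne0$. There are $\bar\omega>0$ and $r_0>0$ such that the following hold under (14).*

*(a) If $T(\bar v)>0$ and $\tau>3$, the parameters never change and $\alpha_k=1$ for all $k$.*

*(b) If $T(\bar v)<0$, $\tau>3$ and $\kappa=0$, then $\alpha_k\to0$ and $\hat c_k\asymp1/t_k$.*

*(c) If $T(\bar v)<0$, $\kappa=0$ and $\omega_0\le\bar\omega/2$, then for every $\tau\ge2$*

$$k(s)\ge\frac1{C(s+\rho s^{\tau-3})}\qquad\text{for }0<s\le t_0/C.$$

*(d) If $\kappa\ge1$, then $\alpha_k\ge1/C$ for all $k$. If $\varepsilon\le1/3$ and either $\kappa\ge1$ or $\tau<3$, then $\alpha_k=1$ for all large $k$.*

*Proof* (a) While the parameters are unchanged, $\gamma_k\le r_0$. For small $r_0$, (11) and (16) give $D_k\ge T(\bar v)>\mu_k$, so step 3 makes no change. By (13),

$$\Psi(1)=D_k/2-T(\bar v)/8+O(r_0)\le(1-\varepsilon)D_k,$$

and the unit step is accepted.

For (b) and (c), put $A=-T(\bar v)>0$, and consider an initial stretch of iterations on which $\mu_k\le1$. On this stretch, (11) and (17) give, for small $r_0$,

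$$\gamma_k\le C,\qquad D_k\le C,\qquad\alpha_k\ge D_k/C,\qquad\langle F,F\rangle_c\ge\tfrac54A. \tag{18}$$

We claim that there is $\bar\omega>0$ such that, on this stretch, $\omega_k\le\bar\omega$ implies

$$\alpha_k\le CD_k,\qquad D_{k+1}\le(1-1/C)D_k+\mu_{k+1}+Ct_k. \tag{19}$$

By (10), $F-b=O(\omega_k+t_k)$. So $\langle F,b\rangle_c\ge A$ when $\bar\omega$ and $r_0$ are small. Then (13) gives, for all $\alpha\in(0,1]$,

$$\Psi(\alpha)\ge\frac{\alpha A}8+\frac{(1-\alpha)A}4-Cr_0\ge\frac A{10}.$$

Every accepted stepsize is thus at most $10D_k/A$, which is the first inequality in (19).

If a parameter is increased at iteration $k+1$, the second inequality follows from Lemma 3. Suppose none is. By (10) and (12), in passing to $z^{k+1}$ the weights $tc_i$ are multiplied by $1-\alpha_k/2+O(t_k)$. The vector $F$ changes by $O(\alpha_k^2\omega_k+t_k)$, and $T(v)$ changes by $O(t_k)$. Applying (11) at both iterates, we obtain for small $\bar\omega$

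$$D_{k+1}=D_k-\frac{\alpha_k}2\langle F,F\rangle_c+O(\alpha_k^2\omega_k+t_k)\le D_k-\frac{A\alpha_k}2+Ct_k.$$

Since $\alpha_k\ge D_k/C$, the claim follows.

(b) By (16), $\mu_k\le1$ for all $k$ and $\mu_k\to0$. The first and last inequalities in (18) give $\gamma_k\asymp1$.

If $\sum\alpha_k^2<\infty$, then $\alpha_k\to0$. Otherwise $\omega_k\to0$ by (15), whose error terms are summable. Then (19) holds for all large $k$. It gives $D_k\to0$, and again $\alpha_k\to0$.

(c) For small $r_0$, (15) gives $\omega_k\le\bar\omega$ for all $k$. Let $k_2\ge1$ be the first index with $t_k\le s$, so that $k(s)\ge k_2$.

We may assume that $\mu_k\le1$ for $k<k_2$. For $\tau>3$ this holds automatically. For $\tau\le3$, (16) gives $\mu_k\le C\rho s^{\tau-3}$ for $k<k_2$, and if this bound exceeds 1 the assertion follows from $k(s)\ge1$.

Sum the second inequality in (19), and use $D_k\le C$ and $\ln(t_k/t_{k+1})\le C\alpha_k\le CD_k$. For a constant $C_0$ and every $k_1<k_2$, this gives

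$$\ln\frac{t_{k_1}}{t_{k_2}}\le C_0\Big(1+\sum_{k_1\le k<k_2}(\mu_k+t_k)\Big).$$

Put $M=3e^{2C_0}$, suppose $s\le t_0/M$, and let $k_1$ be the first index with $t_k\le Ms$. Then $t_{k_1}\ge Ms/3$, so the left-hand side is at least $2C_0$. Hence the sum is at least 1. Its terms have $s<t_k\le Ms$, so each is at most $C(s+\rho s^{\tau-3})$. This gives the required bound on $k_2-k_1$.

(d) Put $\pi_k=1+\rho t_k^{\tau-3}$. This sequence is increasing if $\tau<3$ and lies in $[1,2]$ otherwise. By (16) and (17), $1+\gamma_k\le C\pi_k$.

We have $D_k\ge\pi_k/C$ in each of the following cases:

- $\pi_k\ge2$, by $D_k\ge\mu_k$;
- $T(\bar v)<0$ and $\kappa\ge1$, for the same reason;
- $T(\bar v)>0$ and $\pi_k<2$, by (11).

These cases cover all $k$ if $\kappa\ge1$, and all large $k$ if $\tau<3$. For such $k$ we have $1+\gamma_k\le CD_k$, and so $\alpha_k\ge1/C$ by (17).

Now (15) gives $\omega_k\to0$, and thus $F-b\to0$. By (11) and (13),

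$$\Psi(1)=\frac{17}{32}D_k-\frac{11}{64}T(v_k)+o(D_k).$$

We also have $-T(v_k)\le(2/3+o(1))D_k$. For $\kappa\ge1$ this follows from $D_k\ge\mu_k$, and for $\tau<3$ from $D_k\to\infty$. Therefore $\Psi(1)\le(31/48+o(1))D_k$. Since $31/48<2/3$, the unit step is eventually accepted when $\varepsilon\le1/3$. □

It remains to reach the region (14). If $J_0\ne0$, this takes one iteration from almost every direction. Define

$$Q(y)=\langle J_0y,y\rangle+\bar c_1\|(J_0y)_1\|^2+\bar c_2\|(J_0y)_2\|^2,$$

$$G(y)=\big(B[y]^2+\|J_0y\|^2I\big)^{-1}\big(\tfrac12B[y]\Pi\Phi''[y,y]+\|J_0y\|^2\Pi y\big)\in N,$$

$$g(y)=(I-\Pi)\Phi''[y,\,y/2-G(y)].$$

**Lemma 4** *Let $Q(y)\ne0$ and $z^0=ry$. For small $r>0$, the first iteration accepts the unit step and leaves $\hat c$ bounded independently of $r$. Moreover,*

$$z^1=rG(y)+O(r^2),\qquad J_0z^1=r^2g(y)+O(r^3),$$

*with constants depending on $y$.*

*Proof* Since $Q(y)\ne0$, we have $J_0y\ne0$. So $R\asymp r$ and $\sigma=r^2\|J_0y\|^2+O(r^3)$. Comparing $d$ with $-z^0$ in the least-squares problem gives $d=O(r)$ and $\Phi+Jd=O(r^2)$. Thus Lemma 1 applies with $p=1$, and it bounds $\hat c$.

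If a parameter is increased, then $\Delta\ge\delta a_i\ge r^2/C$. Otherwise, (5) and $J_0d=-rJ_0y+O(r^2)$ give $0<\Delta=r^2Q(y)+O(r^3)$, and again $\Delta\ge r^2/C$. In both cases (9) holds for small $r$.

Write $z^1=r\zeta$ and $\Phi+Jd=r^2e$, where $\zeta$ and $e$ are bounded. Expanding the definition of $e$ and the equation $J(\Phi+Jd)+\sigma d=0$ gives

$$re=J_0\zeta+r\Phi''[y,\zeta-y/2]+O(r^2), \tag{20}$$

$$J_0e+r\Phi''[y,e]+r\|J_0y\|^2(\zeta-y)=O(r^2).$$

Hence the components of $\zeta$ and $e$ in $N^\perp$ are $O(r)$. Projecting both equations onto $N$ yields

$$\Pi e=B[y]\Pi\zeta-\tfrac12\Pi\Phi''[y,y]+O(r),\qquad B[y]\Pi e+\|J_0y\|^2\Pi(\zeta-y)=O(r).$$

Eliminating $\Pi e$ gives $\zeta=G(y)+O(r)$. Projecting (20) onto $N^\perp$ then gives $J_0\zeta=rg(y)+O(r^2)$. □

We can now state the main result in the original coordinates. Put $e_k=\|z^k-\bar z\|$, so that $k(s)$ is the first index with $e_k\le s$.

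**Theorem 3** *Let $q=2$ and $\rho\in(0,1]$. Let $\bar z$ be a solution at which a regular direction exists, and let $I+\bar c_2H$ be nonsingular.*

*Then there are nonempty open cones $Y_0\subset Y$ such that $Y$ and $-Y$ are disjoint and their union has full measure. For each unit vector $y\in Y\cup(-Y)$ there are $\bar r>0$ and $C>0$, independent of $\rho$, such that the following hold for $z^0=\bar z+ry$ with $0<r\le\bar r$.*

*The unit-step method converges to $\bar z$ linearly with ratio $1/2$. Algorithm 1 also converges to $\bar z$, and it behaves as follows.*

*(i) If $\tau>3$ and $y\in-Y$, then $\alpha_k=1$ for all $k$, and the parameters do not change after the first iteration.*

*(ii) If $\tau>3$, $\kappa=0$ and $y\in Y$, convergence is sublinear:*

$$\alpha_k\to0,\qquad e_{k+1}/e_k\to1,\qquad\hat c_k\asymp1/e_k\quad(k\ge1).$$

*(iii) If $\kappa=0$ and $y\in Y_0$, then for every $\tau\ge2$*

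$$k(s)\ge\frac1{C(s+\rho s^{\tau-3})}\qquad\text{for }0<s\le r/C. \tag{21}$$

*For $\tau\ge4$ we have $\liminf ke_k>0$. For $3<\tau\le4$ we have $e_k\asymp k^{-1/(\tau-3)}$, with constants depending on $\rho$ and $z^0$.*

*(iv) If $\kappa\ge1$, then $k(s)\le C(1+\ln(r/s))$ for $0<s\le r$. If $\varepsilon\le1/3$ and either $\kappa\ge1$ or $\tau<3$, then $\alpha_k=1$ for all large $k$, and $e_{k+1}/e_k\to1/2$.*

*Proof* The polynomial $\det B[v]$ is not identically zero on $N$. Neither is $T$, because its Hessian is $B[v]$. Hence almost every $v\in N$ is regular and has $T(v)\ne0$.

Suppose first that $J_0=0$. Let $Y_0=Y$ be the set of regular $y$ with $T(y)<0$. Since $T$ is odd, this cone has the stated properties. For small $r$, the point $z^0$ satisfies (14) with $\bar v=y$ and $\omega_0=0$.

Suppose now that $J_0\ne0$. Then $Q$ is not identically zero. Indeed, $Q\equiv0$ would make $J_0$ negative semidefinite. Its $\lambda\lambda$-block is zero, so this forces $h'(\bar x)=0$. Then $Q\equiv0$ reads $H(I+\bar c_2H)=0$, which gives $H=0$ and $J_0=0$.

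The map $G$ is rational, odd and homogeneous of degree one. Both $G$ and $g$ are continuous at every regular $v\in N$, with $G(v)=v/2$ and $g(v)=0$. So the rational function $T(G(y))\det B[G(y)]$ is not identically zero. The cone

$$Y=\{y\mid Q(y)\ne0,\ G(y)\text{ is regular},\ T(G(y))<0\}$$

therefore has the stated properties. For $y\in Y\cup(-Y)$ and small $r$, Lemma 4 shows that $z^1$ satisfies (14) with $\bar v=G(y)/\|G(y)\|$ and a suitable $K$.

To define $Y_0$, take a regular unit vector $\bar v$ with $T(\bar v)<0$, and let $\bar\omega$ and $r_0$ be given by Proposition 1 with $K=1$. Suppose the direction of $y\in Y$ lies in a small enough open neighborhood of $\bar v$. By Lemma 4 and $g(\bar v)=0$, for small $r$ the point $z^1$ satisfies (14) and has $\omega\le\bar\omega/2$. Let $Y_0$ consist of all these $y$, for all such $\bar v$. It is nonempty because $Y\cup(-Y)$ is dense and $T(G(y))<0$ near $\bar v$.

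In both cases, the iterate satisfying (14) has $t\asymp r$, and from then on $e_k=t_k(1+O(t_k))$. The claim about the unit-step method follows from (12) and the first paragraph of the proof of Lemma 3. Convergence of Algorithm 1 follows from Lemma 3. Assertions (i), (ii), (iv) and the bound (21) follow from Proposition 1 and (12).

Finally, take $s=e_k$ in (21). For large $k$ this gives $e_k+\rho e_k^{\tau-3}\ge1/(Ck)$, and hence the lower bounds on $e_k$ in (iii). For $\tau>3$, (16)–(18) give $t_{k+1}\le t_k(1-\rho t_k^{\tau-3}/C)$. So $t_k^{3-\tau}$ increases by at least a fixed amount per iteration, which proves the upper bound. □

*Remark 2* The assumption on $\bar c_2$ excludes at most $n$ values. The growth of the parameters on $Y$ cannot be avoided by another update rule. By (11), the bare descent condition $\Delta>0$ already forces $\hat c\ge1/(Ct)$ in the region of Lemma 2 when $T(\bar v)<0$. Linear convergence there requires geometric growth of $\hat c$, and the term with $\kappa$ supplies it.

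## 6 Examples

Regular directions exist at the simplest critical multipliers of degenerate problems. Suppose that $\operatorname{rank}h'(\bar x)=l-1$, that the vector $\xi$ in the definition of criticality is unique up to scaling, and that $h''(\bar x)[\xi,\xi]\notin\operatorname{im}h'(\bar x)$. Then $N$ is two-dimensional, and in suitable coordinates

$$T=\beta_1s_1^3+\beta_2s_1^2s_2,\qquad\beta_2\ne0.$$

The Hessian of $T$ has determinant $-4\beta_2^2s_1^2$. So every direction with $s_1\ne0$ is regular.

*Example 1* Minimize $(x_1^2+x_2^2)/2$ subject to $x_1x_2=0$. The global minimizer is $\bar x=0$, and the second-order sufficient condition holds for $|\lambda|<1$. At the critical multiplier $\bar\lambda=1$, the space $N$ consists of the vectors $(\xi,-\xi,\eta)$, and $T=-\eta\xi^2$. Theorem 3 applies for every $\bar c_2>0$. The slow runs are those that approach $\bar\lambda$ from above.

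*Example 2* Minimize $x^2/2$ subject to $x^2/2=0$, and let $\bar\lambda=-1$. Here $J_0=0$ and $T(\xi,\eta)=\eta\xi^2/2$. Thus $Y_0=Y=\{(\xi,\eta)\mid\xi\ne0,\ \eta<0\}$, and (21) holds for half of all directions.

The experiments in [10] use $\kappa=0$, $\tau=2.1$, $\rho=10^{-9}$ and $\varepsilon=0.01$. By Theorem 3(iv), the final rate is then linear, but it may set in very late. For $\tau<4$, (21) and the monotonicity of $k(\cdot)$ give, for $y\in Y_0$,

$$k(s)\ge\frac1C\min\Big\{\frac1s,\ \rho^{-1/(4-\tau)}\Big\}\qquad\text{whenever }\max\{s,\rho^{1/(4-\tau)}\}\le r/C.$$

With the values above, $\rho^{-1/(4-\tau)}\approx5\cdot10^4$. With $\kappa=1$, the count is $O(1+\ln(r/s))$ uniformly in $\rho$. We have not evaluated the constants or run experiments, so the figure $5\cdot10^4$ indicates a scale only.

Theorems 2 and 3 are local. They do not contradict the better objective values reported in [10] from remote starting points. They show that, for the solutions and parameter values covered here, any such advantage arises before the iterates enter the regions of attraction described above.
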